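# Reset Pathfinding Without Independence: Minimax Regret for Cascading Bandits under Arbitrary Link Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret guarantees for *Stochastic Reset Pathfinding* (SRP) assume that links fail independently. We remove this assumption. Failures may be arbitrarily correlated or adversarial, and the agent still sees only the first failed link on its path. On a chain of $L$ hops with $n\ge L^2$ links per hop, we show that the minimax regret at every horizon $T$ is

$$\min\Big\{T,\ \frac{TL}{(\log_n T)^2},\ \sqrt{n^LT}\Big\}$$

up to a factor $O(\ln^2L)$. Learning to any fixed accuracy takes $n^{\Theta(\sqrt L)}$ episodes, although there are $n^L$ paths. Our algorithm, PathProbe, also learns on every directed acyclic graph (DAG) with $m$ edges and depth $L$ in $m^{O(L^{2/3})}$ episodes. The lower bound is severe: one path can succeed 99% of the time while the learner fails in 98% of its first $n^{\Omega(\sqrt L)}$ episodes. Finally, on every DAG the long-run minimax regret has the order of a bandit problem with one arm per path.

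## 1 Introduction

Network links rarely fail one at a time. Fibers share conduits, wireless links share interference, and payment channels share liquidity shocks. An agent that routes over such a network usually learns only where its attempt stopped.

Sharon and Zhang [1] model this feedback as SRP, a special case of the combinatorial cascading bandit (CCB) of Kveton et al. [2]. Both papers take failures to be independent, so that the reliability of a path is a product of edge parameters. Kveton et al. identify independence as their strongest assumption and call it "critical and hard to eliminate". Without it, one can still treat each path as a separate arm, at a cost proportional to the number of paths.

We ask how much of that cost is necessary. Our contributions are:

- **A subexponential algorithm.** Against any adversary, PathProbe reaches any fixed average regret after $n^{O(\sqrt L)}$ episodes on chains and $m^{O(L^{2/3})}$ episodes on all DAGs (Theorem 5, Corollary 6).
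- **Matching hard instances.** No learner improves on the exponent $\sqrt L$, even when episodes are i.i.d. and one path almost never fails (Theorem 10). Polynomial learning time is therefore impossible, whatever the computational budget.
- **Path-level regret is necessary.** On every DAG with path set $\Psi$, the minimax regret is $\Theta(\sqrt{|\Psi|T})$ once $T\ge L^2|\Psi|$ (Theorem 11).
- **The minimax rate at every horizon.** On chains, these bounds match within $O(\ln^2L)$ for all $T$ (Theorem 12).

The results concern the number of episodes, not running time. For general DAGs they leave the worst-case exponent between $L^{1/2}$ and $L^{2/3}$.

## 2 Problem Formulation

**Definition 1 (Environment).** The agent knows a directed graph $G=(V,E)$, possibly with parallel edges, together with a source and a goal. Let $\Psi$ be the set of simple source-to-goal paths, and assume $|\Psi|\ge2$. Write $m=|E|$, and let $L$ be the largest number of hops of a path in $\Psi$. In episode $t$ the environment selects a failure set $F_t\subseteq E$. This set may depend on the past, but not on the agent's current random draws.

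**Feedback.** The agent selects $\pi_t\in\Psi$. It observes the first edge of $\pi_t$ in $F_t$, or learns that there is none.

**Objective.** Let $\ell_t(\pi)=\mathbf 1\{\pi\cap F_t\neq\emptyset\}$. The regret is

$$R(T)=\max_{\pi\in\Psi}\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$

Let $R^*(G,T)$ be its minimax value over learners and environments. The *learning time* $\tau_\varepsilon(G)$ is the least $T_0$ such that $R^*(G,T)\le\varepsilon T$ for all $T\ge T_0$.

When the $F_t$ are i.i.d., $P(\pi)$ denotes the success probability of $\pi$. All our lower bounds use such environments. The model of [1] adds independence across edges. Throughout, $c$ and $C$ denote positive absolute constants that may change between statements.

The *chain* $\mathsf{Ch}_{L,n}$ has $L$ consecutive hops, each with $n\ge2$ parallel edges. It models a repeater line with several channels per hop.

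### 2.1 Structural Properties

The algorithm relies on one property of graphs: paths that meet can exchange segments.

**Definition 2 (Product Decomposition).** A $(\Gamma,K,n)$-decomposition partitions $\Psi$ into at most $\Gamma$ classes. Each class is in bijection, by concatenation, with a product $\mathcal S_1\times\dots\times\mathcal S_K$ of sets of path segments, where $|\mathcal S_i|\le n$. Empty segments are allowed.

**Lemma 1 (Decompositions).** The chain $\mathsf{Ch}_{L,n}$ has a $(1,L,n)$-decomposition. For every integer $b\ge1$, every DAG has an $(m^K,K,m^b)$-decomposition with $K=\lceil L/b\rceil$.

*Proof.* The first claim is immediate. For the second, cut each path after $b,2b,\dots$ hops and pad it to $K$ segments with empty ones. Group the paths by their sequence of segment endpoints. Each endpoint is the head of an edge, so there are at most $m^K$ classes.

Let $\mathcal S_i$ consist of the $i$-th segments that occur in a class. Then $|\mathcal S_i|\le m^b$, since a short nonempty segment can be encoded by repeating its last edge. Any concatenation of these segments is a source-to-goal walk, and it is simple because $G$ is acyclic. Segments that stop before the goal have exactly $b$ hops, so cutting the concatenation recovers the same segments. ∎

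## 3 Related Work

**Combinatorial cascading bandits.** Under independence, [2] proves edge-level regret bounds and [1] proves a path-level bound. The triggered-arm framework [3, 4] gives sharper edge-level bounds. It permits dependent outcomes, but requires the expected reward to be a function of the marginal means. That requirement fails for path reliability under correlation.

**Adversarial routing and nonlinear bandits.** Awerbuch and Mansour [5] and Awerbuch et al. [6] design competitive algorithms for adversarial link failures. Section 5.4 shows that a polynomial guarantee relative to the best path's number of failed episodes must lose a factor $\Omega(\sqrt L)$.

The closest regret result is due to Chen, Han and Wang [7]. They study $K$-subsets of $N$ arms, with a non-polynomial reward and end-to-end feedback, and obtain the rate $\min\{T,\sqrt{N^KT}\}$. Their lower bound carries a constant whose dependence on $K$ they leave open, so it does not determine the time needed for a fixed accuracy. Like them, we hide a solution by exact indistinguishability. Here every prefix of the solution must also be hidden. Exponential lower bounds are known for latent MDPs [8] and unknown Markov games [9] as well.

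**Polynomial approximation.** A square-root threshold appears in approximate inclusion–exclusion [10]. That method needs joint failure probabilities of small sets of edges. Our agent cannot measure these directly, because it must survive a full prefix to test an edge.

We borrow several other tools:

- Analytic extrapolation is used in population recovery [11]; our version is Borel summation [12].
- Exponential weights on a biased loss that depends on the current distribution follows [13].
- Signed combinations of the functions $1-(1-u)^N$ are used in [14] to build coverage functions that agree on small sets.

## 4 A Probing Approach for SRP

Fix a $(\Gamma,K,n)$-decomposition, with exactly $\Gamma$ classes, and an integer $r\ge2$. We estimate the loss of a target path by experiments that each use only about $\sqrt{Kr}$ of its segments. The other segments come from *carrier* paths, whose role is to deliver the agent to the segments under test.

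### 4.1 A Surrogate Loss

Let $y^0$ (the target) and $y^1,\dots,y^{r-1}$ (the carriers) lie in one class, and fix a failure set $F$. Let $\beta_{ij}\in\{0,1\}$ indicate that segment $i$ of $y^j$ avoids $F$, and put $\alpha_i=\beta_{i0}$.

A *probe* is a sequence $\sigma\in\{0,\dots,r-1\}^h$ with $1\le h\le K$ and $\sigma_h=0$. Its path takes segment $i$ from $y^{\sigma_i}$ for $i\le h$, and from $y^0$ afterwards. That path first fails in segment $h$ exactly when

$$M_\sigma=(1-\alpha_h)\prod_{i<h}\beta_{i\sigma_i}$$

equals one. Thus $M_\sigma$ is observable. It depends on the target only through the positions $I_\sigma=\{i:\sigma_i=0\}$.

Set $\eta_j=j/(8r)$. Define polynomials $D_{i,j}(z)$ by $D_{K+1,j}=D_{i,r}=0$ and, for $1\le i\le K$ and $1\le j<r$,

$$D_{i,j}=z^2\Big(1-\frac jr\Big)(1-\alpha_i)+\big[\beta_{ij}+z(1-\eta_j)(\alpha_i-\beta_{ij})\big]D_{i+1,j}+z^2\eta_j(\alpha_i-\beta_{ij})D_{i+1,j+1}.\tag{1}$$

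The three terms record a target failure, continue with the current carrier, and switch to the next carrier. Expanding (1) formally gives

$$D_{1,1}(z)=\sum_{d}z^d\sum_\sigma\gamma_{d,\sigma}M_\sigma,$$

where the coefficients $\gamma_{d,\sigma}$ depend only on $K$ and $r$. Define

$$\lambda=33r\ln(132r^3),\qquad k=\lceil8\sqrt{K\lambda}\,\rceil,\qquad w_\sigma=\sum_{d\le k}\gamma_{d,\sigma}\Pr(Z>d),\tag{2}$$

with $Z\sim\mathrm{Poisson}(\lambda)$. The *surrogate loss* is $\sum_\sigma w_\sigma M_\sigma$.

### 4.2 PathProbe

**Algorithm 1 (PathProbe).** Put $B=r\Gamma(en)^k$ and $\nu=B^{-1}\sqrt{2\ln|\Psi|/T}$. For $t=1,\dots,T$:

1. Set $\mu_t(\pi)\propto\exp\big(-\nu\sum_{t'<t}\hat\ell_{t'}(\pi)\big)$.
2. Select at most one probe, choosing $\sigma$ with probability $|w_\sigma|/(re^k)$.
3. If no probe is selected, play $\pi_t\sim\mu_t$ and set $\hat\ell_t\equiv0$.
4. Otherwise draw a class $\mathcal Q$ uniformly, draw $y^0$ uniformly from $\mathcal Q$, and draw $y^1,\dots,y^{r-1}$ independently from $\mu_t(\cdot\mid\mathcal Q)$. Play the path of $\sigma$ and set

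$$\hat\ell_t(\pi)=\operatorname{sign}(w_\sigma)\,M_\sigma\,re^k\,\Gamma\prod_{i\in I_\sigma}|\mathcal S_i|\cdot\mathbf 1\{\pi\in\mathcal Q,\ \pi\text{ agrees with }y^0\text{ on }I_\sigma\}.$$

Lemma 4 shows that the probabilities in step 2 sum to at most $1/r$.

## 5 Theoretical Analysis

Treating paths as arms and applying the minimax adversarial bandit algorithm of [15] gives the baseline

$$R^*(G,T)\le\min\{T,\ C\sqrt{|\Psi|T}\}.\tag{3}$$

This is vacuous for $T\le|\Psi|$. Section 5.1 improves on it in that range, and Section 5.2 limits the possible improvement.

### 5.1 Regret of PathProbe

In the setting of Section 4.1, let $f_j$ be the first $i$ with $\beta_{ij}=0$, or $K+1$ if there is none. The target's loss is $\ell=\mathbf 1\{f_0\le K\}$. Let $J$ be the least $j\in\{1,\dots,r-1\}$ with $f_j\ge f_0$, or $J=r$ if there is none.

Recursion (1) has four cases:

| $(\alpha_i,\beta_{ij})$ | $D_{i,j}$ |
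|---|---|
| $(1,1)$ | $D_{i+1,j}$ |
| $(1,0)$ | $z(1-\eta_j)D_{i+1,j}+z^2\eta_jD_{i+1,j+1}$ |
| $(0,1)$ | $z^2(1-j/r)+\big(1-z(1-\eta_j)\big)D_{i+1,j}-z^2\eta_jD_{i+1,j+1}$ |
| $(0,0)$ | $z^2(1-j/r)$ |

**Lemma 2 (Value at One).** $\ \ell-2J/r\le D_{1,1}(1)\le\ell$.

*Proof.* Set $z=1$. If $\alpha_i=1$, then $D_{i,j}$ is a convex combination of $D_{i+1,j}$ and $D_{i+1,j+1}$. If $\alpha_i=0$ and these two values lie in $[-1,1]$, then $D_{i,j}$ is within $2\eta_j\le j/r$ of $1-j/r$. Backward induction therefore gives $|D_{i,j}|\le1$. If $\ell=0$, every $D_{i,j}$ is zero. It remains to prove the lower bound when $\ell=1$.

We show by backward induction that $D_{i,j}\ge1-2J/r$ for all $i\le f_0$ and $j\le J$. For $j=r$ this reads $0\ge-1$. For $i=f_0$ it follows from the estimate above. For $i<f_0$ we have $\alpha_i=1$, and $D_{i+1,j+1}$ has positive weight only if $\beta_{ij}=0$. In that case $f_j<f_0$, so $j<J$ and the induction hypothesis covers $j+1$. ∎

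The value $D_{1,1}(1)$ involves probes that use nearly all of the target. The next lemma lets us recover it from low-order coefficients, because its bound does not depend on $K$.

**Lemma 3 (Boundedness on a Disc).** Let $\delta=1/(32r)$, and let $\Omega\subset\mathbb C$ be the closed disc with diameter $[0,1+\delta]$. Then $|D_{i,j}(z)|\le V_j:=4r/j$ for all $z\in\Omega$.

*Proof.* We use backward induction on $i$. Case $(1,1)$ is immediate, and case $(0,0)$ follows from $|z|^2\le4\le V_j$.

In case $(1,0)$, use $V_{j+1}=V_j\,j/(j+1)$ and $\eta_j/(j+1)\ge2\delta$ to get

$$|D_{i,j}|\le(1+\delta)^2\Big(1-\frac{\eta_j}{j+1}\Big)V_j\le(1+\delta)^2(1-2\delta)V_j\le V_j.$$

In case $(0,1)$, put $x=1-\eta_j\in[7/8,1]$. On $\Omega$ we have $|z|^2\le(1+\delta)\operatorname{Re}z$, so

$$|1-xz|^2\le1-x\Big(\frac2{1+\delta}-x\Big)|z|^2\le1-\tfrac34|z|^2.$$

Hence $|1-xz|\le1-\frac38|z|^2$. Since $V_j\ge4$,

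$$|D_{i,j}|\le|z|^2+\big(1-\tfrac38|z|^2\big)V_j+\tfrac18|z|^2V_j\le V_j.\qquad∎$$

**Lemma 4 (Short Probes Suffice).** If $w_\sigma\ne0$ then $|I_\sigma|\le k$. Moreover $\sum_\sigma|w_\sigma|\le e^k$, and for every target, set of carriers and failure set,

$$\ell-\frac{2J+1}r\ \le\ \sum_\sigma w_\sigma M_\sigma\ \le\ \ell+\frac1r.$$

The proof, in Appendix A, uses Lemma 3 to show that the surrogate is within $1/r$ of $D_{1,1}(1)$.

**Remark 1 (Role of the Carriers).** The surrogate can badly underestimate a particular path, since all carriers may fail before it does. The analysis needs the lower bound only on average over a target drawn from $\mu_t$. Such a target is exchangeable with its carriers, so it seldom outlives many of them.

**Theorem 5 (Regret of PathProbe).** In every environment,

$$R(T)\le\frac{2\ln r+5}{r}\,T+r\Gamma(en)^k\sqrt{2T\ln|\Psi|},\qquad k=O\big(\sqrt{Kr\ln r}\big).$$

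*Proof.* Condition on the past and on $F_t$, and let $g_t(\pi)$ be the conditional mean of $\hat\ell_t(\pi)$. The factors in step 4 cancel the probabilities of drawing $\sigma$, the class of $\pi$, and the segments of $\pi$ on $I_\sigma$. So $g_t(\pi)$ is the expected surrogate loss of target $\pi$, with carriers drawn from $\mu_t$ conditioned on its class. Lemma 4 gives

$$g_t(\pi)\le\ell_t(\pi)+1/r\quad\text{for every }\pi.\tag{4}$$

Now draw the target from $\mu_t$. Given its class, $y^0,\dots,y^{r-1}$ are i.i.d. For $j\le r$, the event $J\ge j$ says that $f_0$ is the strict maximum of $f_0,\dots,f_{j-1}$. This has probability at most $1/j$. Thus $\mathbb EJ\le1+\ln r$, and Lemma 4 gives

$$\langle\mu_t,g_t\rangle\ge\langle\mu_t,\ell_t\rangle-(2\ln r+3)/r.\tag{5}$$

The estimates lie in $[-B,B]$. The exponential weights bound [16, Theorem 2.2] therefore gives, on every run and for every $\pi$,

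$$\sum_t\big(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(\pi)\big)\le\frac{\ln|\Psi|}\nu+\frac{\nu TB^2}2=B\sqrt{2T\ln|\Psi|}.$$

The learner probes with probability at most $1/r$, so its conditional expected loss is at most $\langle\mu_t,\ell_t\rangle+1/r$. Take expectations and apply (4) and (5). ∎

**Corollary 6 (Learning Time).** For $0<\varepsilon\le1/2$,

$$\tau_\varepsilon(\mathsf{Ch}_{L,n})\le n^{C\sqrt{L/\varepsilon}\,\ln(1/\varepsilon)}.$$

For every DAG $G$ and $1/L\le\varepsilon\le1/2$,

$$\tau_\varepsilon(G)\le m^{C(L^2/\varepsilon)^{1/3}\ln(1/\varepsilon)}.$$

*Proof.* Take $r=\lceil C\varepsilon^{-1}\ln(1/\varepsilon)\rceil$, so that the first term of Theorem 5 is at most $\varepsilon T/2$. The second term is at most $\varepsilon T/2$ once $T\ge8B^2\ln|\Psi|/\varepsilon^2$. Since $\ln|\Psi|\le\Gamma Kn$ and $n\ge2$, it suffices that

$$T\ge\Gamma^3\,n^{C\sqrt{K/\varepsilon}\,\ln(1/\varepsilon)}.$$

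This proves the first claim. For a DAG, apply Lemma 1 with $b=\lceil(\varepsilon L)^{1/3}\rceil$. Then $K\le2L/b$, and both $K$ and $b\sqrt{K/\varepsilon}$ are at most $2(L^2/\varepsilon)^{1/3}$. ∎

### 5.2 Hard Instances

From here on, $k\ge1$ is a free integer. Fix a hidden path $\pi^\circ$ in $\mathsf{Ch}_{L,n}$. For a path $\pi$, let $\chi_i$ indicate that it matches $\pi^\circ$ at hop $i$, and put $N_h=\sum_{i\le h}\chi_i$.

A *mode* is a law with independent edges. At each hop it assigns one success probability to the hidden edge and another to all remaining edges. We specify it by the probabilities $p_i$ of passing hop $i$, written as functions of $\chi_i$. Unspecified $p_i$ equal one.

An *instance* is a collection of weighted modes, of total weight $W$. Each episode draws a fresh mode in proportion to its weight. A path survives its first $h$ hops with probability $S_h/W$, where

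$$S_h=\sum_{\text{modes}}\text{weight}\cdot\prod_{i\le h}p_i.$$

The instance is *$k$-hiding* if $(S_1,\dots,S_L)$ is the same for all paths with $N_L\le k$.

**Lemma 7 (Hiding Implies Regret).** Let $n\ge L^2$ and $T\le n^{k/2}$. Suppose that a $k$-hiding instance has $P(\pi^\circ)-P(\pi)\ge\Delta$ whenever $N_L\le k$. Then $R^*(\mathsf{Ch}_{L,n},T)\ge(1-1/L)\Delta T$.

*Proof.* Draw $\pi^\circ$ uniformly. All paths with at most $k$ matches have the same law of the first failed hop, and this law does not depend on $\pi^\circ$. Run the learner on independent samples from it. This run can be coupled to agree with the true run until a path with more than $k$ matches is played.

The simulated plays are independent of $\pi^\circ$. Such a play therefore occurs with probability at most

$$T\binom L{k+1}n^{-(k+1)}\le Tn^{-(k+1)/2}\le1/L.$$

Otherwise every episode has reliability gap at least $\Delta$. Gaps relative to the most reliable path are never negative, so the claim follows. ∎

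First-failure feedback reveals every $S_h$. The next lemma cancels the information in all prefixes at once.

**Lemma 8 (Telescoping Family).** Let $M\le L$ and $u\in(0,1]$. Take marks $\zeta_i=\chi_i$ for all $i$, or $\zeta_i=1-\chi_i$ for all $i$. Define the following modes on hops $1,\dots,M$:

- the *head*, of weight $1$, has $p_i=1-u\zeta_i$;
- for $1\le j\le M$, the $j$-th *tail*, of weight $u$, has $p_i=1$ for $i<j$, $p_j=\zeta_j$, and $p_i=1-u\zeta_i$ for $i>j$.

For $h\le M$, the head contributes $H_h=\prod_{i\le h}(1-u\zeta_i)$ to $S_h$, and the tails together contribute $1-H_h+u(M-h)$. The family has total weight $1+uM$, and its total contribution does not depend on the path.

*Proof.* Tails with $j>h$ contribute $u$ each. The others contribute

$$\sum_{j\le h}u\zeta_j\prod_{j<i\le h}(1-u\zeta_i),$$

which telescopes to $1-H_h$. ∎

Let $q_N(u)=(1-(1-u)^N)/u$. This is a polynomial of degree less than $N$, and $q_N(0)=N$.

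**Lemma 9 (Extrapolation).** Let $0<u_0\le1/2$ and $u^*<u_0$. There are $u_1,\dots,u_k\in[u_0,1]$ and reals $a_0,\dots,a_k$ with $\sum_ja_j=1$ such that

$$q_N(u^*)=\sum_ja_jq_N(u_j)\quad(0\le N\le k),\qquad A:=\sum_j|a_j|\le\cosh\sqrt{8k^2(u_0-u^*)}.$$

The proof is in Appendix B.

**Theorem 10 (Hard Instances).**

(a) If $\rho:=k/\sqrt L\le1/8$, there is a $k$-hiding instance with $P(\pi^\circ)\ge1-6\rho$, and with $P(\pi)\le6\rho$ whenever $N_L\le k$.

(b) If $\sqrt{L-1}\le k\le(L-1)/12$, there is a $k$-hiding instance with $P(\pi^\circ)-P(\pi)\ge(L-1)/(70k^2)$ whenever $N_L\le k$.

*Proof of (a).* Apply Lemma 9 with $u^*=0$ and $u_0=1/(k\sqrt L)$. Then $A\le\cosh\sqrt{8\rho}\le1+8\rho$. The negative $a_j$ therefore have total magnitude at most $4\rho$, and the positive ones sum to at most $2$.

The instance has three kinds of modes. Heads and tails below use $M=L$ and $\zeta_i=\chi_i$.

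- For each hop $i$, take a *basic* mode of weight $1$ with $p_i=\chi_i$. Together these contribute $N_h+L-h$ to $S_h$.
- If $a_j>0$, take the head of rate $u_j$, scaled by $a_j/u_j$. It contributes $a_j/u_j-a_jq_{N_h}(u_j)$.
- If $a_j<0$, take the tails of rate $u_j$, scaled by $|a_j|/u_j$. They have weight $|a_j|L$ and contribute $|a_j|(L-h)-a_jq_{N_h}(u_j)$.

The part of $S_h$ that depends on the path is $N_h-\sum_ja_jq_{N_h}(u_j)$. It vanishes for $N_h\le k$, so the instance is $k$-hiding.

The basic modes have weight $L$, and the others have weight at most $2/u_0+4\rho L=6\rho L$. The hidden path survives every basic mode, so $P(\pi^\circ)\ge1-6\rho$. A path with no matches survives no basic mode, so its reliability is at most $6\rho$. By hiding, every path with $N_L\le k$ has that same reliability.

*Proof of (b).* Put $M=L-1$, $\kappa=64k^2/M^2\le1/2$ and $\theta=(1+\kappa)^{-M}$. Apply Lemma 9 with $u^*=-\kappa$ and $u_0=\kappa$. Then $A\le e^{4k\sqrt\kappa}=e^{\kappa M/2}$ and $\theta\le e^{-3\kappa M/4}$. Since $\kappa M\ge64$, we get $\theta A\le1/100$.

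Set $c_j=\theta\kappa a_j/u_j$, so that $|c_j|\le\theta|a_j|$. For $N\le k$,

$$\theta(1+\kappa)^N=\theta+\theta\kappa\,q_N(-\kappa)=\theta+\sum_jc_j\big(1-(1-u_j)^N\big).\tag{6}$$

On the first $M$ hops, use the following complete families:

- a *main* family, with marks $1-\chi_i$ and rate $\kappa/(1+\kappa)$;
- for each $j$, a family with marks $\chi_i$ and rate $u_j$, scaled by $|c_j|$.

By Lemma 8, $S_1,\dots,S_M$ do not depend on the path, and

$$W\le(1+\kappa M)(1+\theta A)\le66k^2/M.$$

At the last hop, set $p_L=1$ in the main head, in the heads with $c_j>0$, and in the tails with $c_j<0$. Set $p_L=0$ in all other modes. With $N=N_M$,

$$S_L=\theta(1+\kappa)^N+\sum_{c_j>0}c_j(1-u_j)^N+\sum_{c_j<0}|c_j|\big(1-(1-u_j)^N\big).$$

For $N\le k$, identity (6) reduces this to the constant $\theta+\sum_{c_j>0}c_j\le2\theta A\le1/50$. The instance is therefore $k$-hiding. For $\pi^\circ$, the first term of $S_L$ already equals $1$. The reliability gap is at least $0.98/W\ge M/(70k^2)$. ∎

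With rate $u=1$, the telescoping family hides a path completely, and it does so on any DAG.

**Theorem 11 (Path-Level Lower Bound).** For every DAG $G$ and every $T$,

$$R^*(G,T)\ge\tfrac1{40}\min\{T/L,\ \sqrt{|\Psi|T}\}.$$

In particular, (3) is tight up to a constant when $T\ge L^2|\Psi|$.

*Proof.* Discard edges that lie on no path of $\Psi$. Let $\mathrm{lev}(v)$ be the length of the longest path from the source to $v$. An edge $(v,v')$ *covers* the levels $\mathrm{lev}(v)+1,\dots,\mathrm{lev}(v')$. Each path has exactly one edge covering each level $i\in\{1,\dots,L\}$, and these edges determine it. Let $\chi_i$ indicate that $\pi$ and $\pi^\circ$ use the same edge at level $i$.

Give each edge one coin per level it covers, and let the edge fail if any of its coins fails. Modes are then defined as on the chain. We reveal the first failed level to the learner, which can only help it.

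Let $\Delta=\frac14\min\{1/L,\sqrt{|\Psi|/T}\}$. Take the family of Lemma 8 with $M=L-1$, $u=1$ and $\zeta_i=1-\chi_i$. Add one mode of weight $L$ that passes the first $L-1$ levels. Set $p_L=\frac12+(L+1)\Delta\chi_L$ in the head, and $p_L=\frac12$ in all other modes. Then $W=2L$, the values $S_1,\dots,S_{L-1}$ do not depend on the path, and

$$S_{L-1}=L+1,\qquad S_L/S_{L-1}=\tfrac12+\Delta\mathbf 1\{\pi=\pi^\circ\}.$$

The feedback can thus be simulated from a $|\Psi|$-armed Bernoulli bandit in which a uniformly random arm has mean $\frac12+\Delta$ and the others have mean $\frac12$. By [17, Lemma A.1 and the proof of Theorem A.2], the expected number of pulls of that arm is at most

$$\frac T{|\Psi|}+\frac T2\sqrt{-\frac T{|\Psi|}\ln(1-4\Delta^2)}\le\frac{4T}5.$$

Here we used $|\Psi|\ge2$ and $-\ln(1-4\Delta^2)\le5\Delta^2$. Every other play costs at least $\Delta/2$, so the regret is at least $\Delta T/10$. ∎

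### 5.3 The Minimax Rate

**Theorem 12 (Minimax Regret on Chains).** Let $L\ge2$, $n\ge L^2$ and $T\ge2$, and put

$$\Phi=\min\Big\{T,\ \frac{TL}{(\log_nT)^2},\ \sqrt{n^LT}\Big\}.$$

Then

$$c\,\Phi\le R^*(\mathsf{Ch}_{L,n},T)\le C\,\Phi\ln^2L.$$

Moreover, for each fixed $\varepsilon\in(0,1)$, we have $\tau_\varepsilon(\mathsf{Ch}_{L,n})=n^{\Theta(\sqrt L)}$ as $L\to\infty$.

*Proof.* Write $s=\log_nT$.

**Lower bound.** Let $k=\lceil\max\{2s,\sqrt L\}\rceil$. Then $T\le n^{k/2}$ and $\min\{1,L/s^2\}\le16L/k^2$.

If $k\le(L-1)/12$, Lemma 7 and Theorem 10(b) give $R^*\ge cTL/k^2$, which suffices. Otherwise $k>L/24$, so $\min\{1,L/s^2\}\le C/L$. Then $\Phi\le C\min\{T/L,\sqrt{n^LT}\}$, and Theorem 11 applies.

**Upper bound.** By (3), it suffices to show $R^*\le C(TL/s^2)\ln^2L$. If $s>2L$, this follows from (3), because $\sqrt{n^LT}\le T4^{-s/4}\le CT/s^2$.

If $s\le2L$, put $x=s^2/L\le4L$ and $\varepsilon=C_1\ln^2(2+x)/x$, for a large constant $C_1$. When $\varepsilon>1/2$, trivially $R^*\le2\varepsilon T$. Otherwise $\ln(1/\varepsilon)\le\ln(2+x)$, so

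$$\sqrt{L/\varepsilon}\,\ln(1/\varepsilon)\le s/\sqrt{C_1}.$$

Corollary 6 then gives $R^*\le\varepsilon T$.

**Learning time.** The upper bound follows from Corollary 6. For the lower bound, take $k=\lfloor(1-\varepsilon)\sqrt L/24\rfloor$ in Theorem 10(a). The gap is at least $(1+\varepsilon)/2$. For large $L$, Lemma 7 gives $R^*>\varepsilon T$ for all $T\le n^{k/2}$. ∎

### 5.4 Discussion

**Approximate guarantees.** Suppose a learner's expected number of failures is at most $\varrho$ times that of the best path, plus $m^aT^{1-1/a}$, for a fixed $a\ge1$. Apply Theorem 10(a) and Lemma 7 with $n=L^2$, a constant $k\ge3a^2+a$, and $T=L^k$. The additive term is $o(T)$, the learner fails $(1-o(1))T$ times, and the best path fails $O(T/\sqrt L)$ times. Hence $\varrho=\Omega(\sqrt L)$.

**Parallel edges.** Subdividing every edge of the chain gives a simple layered DAG. It has the same number of paths and a $(1,L,n)$-decomposition. The lower bounds persist if the second half of each edge never fails. Theorem 12 therefore holds for this graph too.

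**Computation.** PathProbe keeps a weight for every path, and we claim no efficient implementation. Under correlation, even the offline problem contains vertex cover. Given a graph, make one hop per edge, with two links labelled by its endpoints, and fail all links carrying one uniformly random label.

## 6 Conclusion

Without independence, learning the most reliable path on a chain takes $n^{\Theta(\sqrt L)}$ episodes. This rules out polynomial learning time, but it is far less than the cost of trying every path. Theorem 12 gives the full regret curve within $O(\ln^2L)$, and both subexponential learning and the long-run rate extend to all DAGs. We do not determine whether the worst-case exponent for DAGs is $L^{1/2}$, $L^{2/3}$, or something in between. Extending the subexponential bound to simple paths in graphs with cycles also remains open.

## References

[1] G. Sharon and W. Zhang. Stochastic Reset Pathfinding: Path-level regret for cascading bandits over graph paths. arXiv:2607.15440, 2026.

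[2] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. NeurIPS, 2015.

[3] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[5] B. Awerbuch and Y. Mansour. Adapting to a reliable network path. PODC, 2003.

[6] B. Awerbuch, D. Holmer, H. Rubens, and R. Kleinberg. Provably competitive adaptive routing. INFOCOM, 2005.

[7] X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. ICML, 2021.

[8] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.

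[9] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. ICML, 2021.

[10] N. Linial and N. Nisan. Approximate inclusion–exclusion. Combinatorica, 1990.

[11] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[12] G. H. Hardy. *Divergent Series*. Oxford, 1949.

[13] S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. STOC, 2017.

[14] E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. STOC, 2017.

[15] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

[16] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Computing, 2002.

## Appendix A: Short Probes Suffice (Lemma 4)

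**Support and total weight.** In (1), every factor $\alpha_i$ or $1-\alpha_i$ comes with at least one factor $z$. Hence $\gamma_{d,\sigma}\ne0$ implies $|I_\sigma|\le d$, which proves the first claim.

Replace each monomial in the formal expansion of $D_{i,j}$ by the absolute value of its numerical coefficient, keeping its power of $z$. The result is coefficientwise at most $(1+z)^{2(K-i+1)}-1$. This follows by backward induction, because if $Q$ bounds stage $i+1$, then $z^2+(1+z)^2Q$ bounds stage $i$. Consequently

$$\sum_\sigma|\gamma_{d,\sigma}|\le\binom{2K}d\le\frac{(2K)^d}{d!}.$$

Also $\Pr(Z>d)\le\mathbb E\binom Zd=\lambda^d/d!$. Therefore

$$\sum_\sigma|w_\sigma|\le\sum_d\frac{(2K\lambda)^d}{(d!)^2}\le e^{2\sqrt{2K\lambda}}\le e^k.$$

**Summation error.** Write $D(z)=D_{1,1}(z)=\sum_dD^{(d)}z^d$. For $\xi>0$, let $\mathcal C_\xi$ be the circle with diameter $[-\xi,1+\delta]$. It encloses $0$ and $1$. Expanding at infinity gives, for every integer $N\ge0$,

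$$\sum_{d\ge N}D^{(d)}=\frac1{2\pi\mathrm i}\oint_{\mathcal C_\xi}\frac{D(z)z^{-N}}{z-1}\,dz.$$

Average over $N=Z$. The series converges uniformly on the contour, so

$$D(1)-\sum_dD^{(d)}\Pr(Z>d)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_\xi}\frac{D(z)\,e^{\lambda(1/z-1)}}{z-1}\,dz.$$

The contour avoids the interior of $\Omega$. On it, therefore, $\operatorname{Re}(1/z)\le1/(1+\delta)$ and $|z-1|\ge\delta$. Let $\xi\to0$, and use Lemma 3 and the continuity of $D$. The left side has absolute value at most

$$\frac{1+\delta}2\cdot\frac{4r}\delta\cdot e^{-\lambda\delta/(1+\delta)}\le66r^2e^{-\lambda/(33r)}=\frac1{2r}.$$

**Truncation error.** Since $d!\ge(d/e)^d$ and $k^2\ge64K\lambda$,

$$\sum_{d>k}|D^{(d)}|\Pr(Z>d)\le\sum_{d>k}\Big(\frac{2e^2K\lambda}{d^2}\Big)^d\le\sum_{d>k}4^{-d}\le4^{-k}\le\frac1{2r}.$$

By (2), $\sum_\sigma w_\sigma M_\sigma=\sum_{d\le k}D^{(d)}\Pr(Z>d)$. This is within $1/r$ of $D(1)$, and Lemma 2 completes the proof. ∎

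## Appendix B: Extrapolation (Lemma 9)

Map the $k+1$ extremal points of the Chebyshev polynomial $T_k$ affinely from $[-1,1]$ onto $[u_0,1]$, and call their images $u_0<\dots<u_k$. Let $a_j$ be the $j$-th Lagrange basis polynomial for these nodes, evaluated at $u^*$. Then $p(u^*)=\sum_ja_jp(u_j)$ for every polynomial $p$ of degree at most $k$. Taking $p=1$ and $p=q_N$ gives the stated identities.

Since $u^*$ lies to the left of all nodes, the $a_j$ alternate in sign. The rescaled $T_k$ alternates between $\pm1$ at the nodes, so applying the interpolation identity to it gives

$$\sum_j|a_j|=T_k(1+2x),\qquad x=\frac{u_0-u^*}{1-u_0}\le2(u_0-u^*).$$

Finally, $T_k(1+2x)=\cosh(2k\operatorname{arsinh}\sqrt x)\le\cosh(2k\sqrt x)$. ∎
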